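# Robust Submodular Maximization with a Biased Value Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular maximization when every function value may carry an adversarial relative error $\varepsilon$. For choosing $k$ out of $n$ elements, Horel and Singer (2016) showed that the greedy algorithm tolerates $\varepsilon=O(1/k)$, and that the problem can be intractable once $\varepsilon$ is polynomially larger than $n^{-1/2}$. This left open the range between the two bounds, and the query complexity as a function of $\varepsilon$. We settle both questions. First, we give a polynomial-time algorithm with ratio $(1-1/e)/(1+O(\varepsilon\min\{k,\sqrt n\}))$ for every matroid of rank $k$. Second, under a cardinality constraint, we determine the optimal ratio up to absolute constants for all $n$, $k$, $\varepsilon\le 1/2$ and every query budget above a fixed polynomial. Third, without constraints or monotonicity, the optimal ratio drops from $1/2$ to $1/4$ near $\varepsilon=n^{-1/2}$. The main idea comes from corruption-robust reinforcement learning: smooth a biased zero-order oracle until it can serve as an approximate first-order oracle.

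## 1 Introduction

Submodular maximization is a basic step in data summarization, sensor placement and influence maximization. With exact function values it is well understood. The greedy algorithm achieves ratio $1-1/e$ for a monotone function under a cardinality constraint [NWF78]. The same ratio is achievable for any matroid [CCPV11], and polynomially many queries cannot improve it in general [NW78].

In applications, the values often come from a sketch or a learned model, whose errors are systematic and do not average out. Horel and Singer [HS16] modelled this by an oracle that is correct up to a factor $1\pm\varepsilon$, and set out to characterize the query complexity in terms of $\varepsilon$. They proved that greedy achieves $1-1/e-O(\varepsilon k)$, and that it loses every constant ratio at $\varepsilon=k^{-1+\beta}$ for fixed $\beta>0$. They also proved that for $\varepsilon\ge n^{-1/2+\beta}$ and a suitable $k$, polynomially many queries give no constant ratio. When $k\gg\sqrt n$, these bounds are polynomially far apart. *How much error can submodular maximization tolerate, and how many queries does a given error level cost?*

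| Setting | Ratio achieved | Limit for all algorithms |
|---|---|---|
| Monotone, matroid, polynomial time | $\dfrac{1-1/e}{1+O(\varepsilon\kappa)}$ | $1-\frac1e-\tilde\Omega(\min\{1,\varepsilon\kappa\})+\tilde O\left(\frac kn+\frac1k\right)$ |
| Monotone, cardinality, $Q$ queries | $\Omega\left(\min\{1,\frac kn+\frac{\varepsilon_Q}{\varepsilon}\}\right)$ | $O\left(\min\{1,\frac kn+\frac{\varepsilon_Q}{\varepsilon}\}\right)$ |
| Non-monotone, unconstrained, polynomial time | $\frac12-O\left((\varepsilon\sqrt n)^{2/3}\right)$ | $\frac14+\tilde O\left(\frac1{\varepsilon\sqrt n}\right)$ |

*Table 1: Summary of results. Here $\kappa=\min\{k,\sqrt n\}$, and $\varepsilon_Q$ solves $\Lambda(\varepsilon_Q)=\log Q$, where $\Lambda(\varepsilon)=\varepsilon k\log(1+\varepsilon n/k)$.*

Our starting point is an idea that Mandal, Nika, Kamalaruban, Singla and Radanović [MNK+24] use for learning from corrupted human feedback. They regard an inexact value estimate as a biased zero-order oracle, smooth it to obtain approximate subgradients, and run a projected first-order method.

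We carry this scheme to set functions in three steps: (1) smooth the oracle over random sets, (2) bound the bias of the whole gradient in a weighted Euclidean norm, and (3) add a barrier that cancels the bias on rarely sampled elements. Greedy pays for $k$ separate errors. After smoothing, the errors in the different coordinates are orthogonal projections of a single small function, and their total effect is of order $\varepsilon\sqrt n$. We obtain the following results.

1. For any *matroid*, a polynomial-time algorithm achieves ratio $1-1/e-o(1)$ whenever $\varepsilon=o(n^{-1/2})$, whatever the rank. This covers the range left open in [HS16].
2. For a *cardinality constraint*, every fixed ratio below $1-1/e$ has query complexity $\exp(\Theta(\Lambda(\varepsilon)))$ up to polynomial factors, provided $\varepsilon$ and $k/n$ are below a small constant. The lower bound holds even for coverage functions.
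3. For *non-monotone* functions without constraints, ratio $1/2-o(1)$ is achievable when $\varepsilon=o(n^{-1/2})$. When $\varepsilon=\omega(\sqrt{\log n/n})$, polynomially many queries give only $1/4+o(1)$, which a random set already achieves.

### 1.1 Related Work

**Submodular maximization with inexact values**: The closest work is [HS16], whose lower bound for coverage functions needs $\varepsilon\ge n^{-1/3+\beta}$. Hassidim and Singer [HaS17] prove inapproximability for constant adversarial error. They also use smoothing to handle *random* noise, which can be averaged out. Later analyses of adversarial error, such as [GP19, NNZ+23], charge the error once per selected element. To our knowledge, no earlier algorithm retains a ratio near $1-1/e$ when $\varepsilon$ is polynomially larger than $1/k$.

**Biased zero-order oracles**: The smoothing in [MNK+24] is that of Nesterov and Spokoiny [NS17]. We use their scheme but none of their theorems. For convex functions in dimension $d$, error tolerances of order $1/d$ and $1/\sqrt d$ are studied in [BLNR15, LR16, PPTG]. A factor $\sqrt n$ also appears in learning approximately additive set functions [CDDK15]. These results do not apply here, because the smoothed objective is neither linear nor concave.

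**Borrowed tools**: The reweighted gradient in Section 3 is the non-oblivious gradient of [ZDC+22], which follows [FW14]. Using a logarithmic barrier against misspecification comes from contextual bandits [FR20, FGMZ20]. Section 5 uses the continuous form of double greedy [BFNS15]. Our lower bounds hide a random set, as in [NW78, FMV11, HS16].

## 2 Preliminaries

**Submodular Functions**: Let $N=[n]$ with $n\ge2$. A function $f:2^N\to\mathbb R_{\ge0}$ is submodular if $f(S\cup i)-f(S)\ge f(T\cup i)-f(T)$ whenever $S\subseteq T$ and $i\notin T$. It is monotone if these differences are nonnegative. Logarithms are natural.

**Constraints**: The feasible sets are the independent sets of a matroid of rank $k$, with polytope $P$. We delete loops, so all singletons are feasible. We write $O$ for an optimal feasible set and $\mathrm{OPT}=f(O)$. An algorithm has *ratio* $\alpha$ if its output $S$ is feasible and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ on every instance.

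### 2.1 Error Model

**Assumption 2.1** (Biased value oracle). The algorithm knows $\varepsilon\in(0,1/2]$ and may query a fixed function $F$ on any subset of $N$, where
$$|F(S)-f(S)|\le\varepsilon f(S)\qquad\text{for all }S\subseteq N.$$

We write $\Delta=F-f$ for the error. Measuring quality by $F$, as in [HS16], changes ratios by a factor of at most $\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon$.

Let $m=\max_if(\{i\})$ and $\tilde m=\max_iF(\{i\})\in[m/2,3m/2]$. For monotone $f$ we may assume $m>0$. In that case every marginal lies in $[0,m]$, and $f\le nm$ and $0\le F\le3n\tilde m$.

### 2.2 Smoothed Set Functions

**Definition 2.2.** For a set function $g$ and $p\in[0,1]^n$, let $\bar g(p)=\mathbb Eg(R)$, where $R$ contains each $i$ independently with probability $p_i$. For $u\in\mathbb R^n_{\ge0}$, let $\mathcal R(u)$ be this distribution with $p_i=1-e^{-u_i}$, and let $\hat g(u)=\mathbb E_{R\sim\mathcal R(u)}g(R)$.

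Differentiating gives
$$\partial_i\bar g(p)=\mathbb E[g(R\cup i)-g(R\setminus i)],\qquad \partial_i\hat g(u)=(1-p_i)\,\partial_i\bar g(p)=\mathbb E[g(R\cup i)-g(R)].$$

**Lemma 2.3** (Randomized pipage rounding [CCPV11]). Given $x\in P$, one can sample in polynomial time, without evaluating $f$, a feasible set $S$ such that $\mathbb Ef(S)\ge\bar f(x)$ for every monotone submodular $f$.

Running times count real arithmetic, sampling and independence tests at unit cost. Euclidean projection onto $P$ takes polynomial time [Gro91].

## 3 Robust Maximization with a Matroid Constraint

In this section and the next, $f$ is monotone. The algorithm can sample the gradient of $\hat F=\hat f+\hat\Delta$, so its bias is $\nabla\hat\Delta$. The first lemma bounds this bias. All proofs are in the appendix.

**Lemma 3.1.** For every set function $g$ and every $p\in[0,1]^n$,
$$\sum_ip_i(1-p_i)\,(\partial_i\bar g(p))^2\le\mathbb E\,g(R)^2.\tag{1}$$
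Moreover, let $f$ be monotone, $u\ge0$, $z\in(0,1]$ and $\sigma=\varepsilon(\hat f(u)+m)$. Then
$$\sum_iu_i\,(\partial_i\hat\Delta(zu))^2\le\frac{\sigma^2}{z}\qquad\text{and}\qquad\max_i|\partial_i\hat\Delta(zu)|\le2\sigma.\tag{2}$$

The weighted bound is weak where $u_i$ is small, and the optimal elements may lie exactly there. Algorithm 1 therefore adds a multiple of $1/u_i$ to coordinate $i$. The multiple scales with the current function value, so no estimate of $\mathrm{OPT}$ is needed.

> **Algorithm 1: Robust Gradient Ascent**
>
> 1. Set $G=7n^{5/2}\tilde m/\varepsilon$, $T=\lceil121n^6/\varepsilon^4\rceil$, $\gamma=\sqrt n/(G\sqrt T)$ and $x_1=0$. Set $\lambda_0=\frac{\varepsilon}{(1-\varepsilon)\sqrt n}$ if $k>\sqrt n$, and $\lambda_0=0$ otherwise.
> 2. For $t=1,\dots,T$:
>    - Let $u_t=x_t+\frac\varepsilon n\mathbf 1$. Draw $z$ uniformly from $[0,1]$, then $R\sim\mathcal R(zu_t)$ and $R'\sim\mathcal R(u_t)$.
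>    - For each $i$, let $g_{t,i}=e^{z-1}\big(F(R\cup i)-F(R)\big)+\lambda_0\big(F(R')+\tilde m\big)/u_{t,i}$.
>    - Let $x_{t+1}=\mathrm{Proj}_P(x_t+\gamma g_t)$.
> 3. Choose $t\in[T]$ uniformly and round $x_t$ to a set $S$ by Lemma 2.3.
> 4. Among $S$ and the singletons, return the set with the largest value of $F$.

The next lemma shows that $g_t$ acts as an approximate first-order oracle. Recall that $\kappa=\min\{k,\sqrt n\}$.

**Lemma 3.2.** In every iteration,
$$\big\langle\mathbb E[g_t\mid x_t],\,\mathbf 1_O-x_t\big\rangle\ \ge\ (1-1/e)\,\mathrm{OPT}-\hat f(u_t)-8\varepsilon\kappa\big(\hat f(u_t)+m\big).$$

Projected gradient ascent makes the left side small on average, which gives the guarantee.

**Theorem 3.3.** Suppose Assumption 2.1 holds and $f$ is monotone. For every matroid, Algorithm 1 runs in time $\mathrm{poly}(n,1/\varepsilon)$ and has ratio at least
$$\frac{1-1/e}{1+70\,\varepsilon\min\{k,\sqrt n\}}.$$

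One may always increase $\varepsilon$ to $1/n^2$, so the running time can be kept polynomial in $n$. The loss in Theorem 3.3 is linear in $\varepsilon\kappa$, and this is necessary up to logarithms.

**Proposition 3.4.** Let $\ell=\log(2n(Q+1))$ and $\nu=\sqrt{\ell/n}+\ell/k$. Under the constraint $|S|\le k$, every algorithm with at most $Q$ queries has ratio at most
$$1-\frac1e-\frac1{90}\min\Big\{1,\frac\varepsilon\nu\Big\}+\frac{12k}{n}\log\frac2\varepsilon+\frac{9\ell}k .$$

For example, take $k=\lceil\sqrt n\rceil$ and polynomial $Q$. The loss is then $\Omega(\varepsilon\sqrt n/\log n)$ throughout $(\log^2n)/n\ll\varepsilon\le n^{-1/2}$.

## 4 Arbitrary Query Budget

We now fix the constraint $|S|\le k$ and determine the value of additional queries. A gradient describes the effect of adding one element to a random set. With more samples from the same smoothing distribution, we can read off the effect of adding $b$ elements at once. The oracle's error is then paid only about $k/b$ times.

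Fix $\eta\in(0,1/4]$ and an integer $b$ with $1\le b\le\eta k$. Let $Z\in\mathbb Z_{\ge0}^n$ have independent Poisson coordinates of mean $\eta k/n$, and put $\mu=\eta k^2/n$. For a set $B$ of size $k$, let $Y_B$ be the count vector of $b$ independent uniform draws from $B$. Write $Z(B)=\sum_{i\in B}Z_i$ and $(j)_b=j(j-1)\cdots(j-b+1)$.

**Lemma 4.1.** The law of $Z+Y_B$ has density $W_B(Z)=(Z(B))_b/\mu^b$ with respect to the law of $Z$. Moreover,
$$\mathbb E\,W_B(Z)^2\le\chi:=\Big(1+\frac{bn}{\eta k^2}\Big)^b.$$

Hence one batch of queries evaluates all sets $B$ simultaneously.

> **Algorithm 2: Smoothed Block Greedy**
>
> 1. Set $S_0=\emptyset$, $L=\lfloor(1-\eta)k/b\rfloor$, $\xi=\eta^2\tilde m/(30n^2)$, $K=\lceil36n^2\tilde m^2\chi/\xi^2\rceil$ and $J=\lceil8\log(60n^52^n)\rceil$.
> 2. For $j=0,\dots,L-1$:
>    - Draw $J$ groups of $K$ independent copies of $Z$, and query $F(S_j\cup\operatorname{supp}Z)$ for each copy.
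>    - Score each $k$-set $B$ by the median of the $J$ group averages of $W_B(Z)\,F(S_j\cup\operatorname{supp}Z)$.
>    - Take $B_j$ with the largest score, and set $S_{j+1}=S_j\cup\operatorname{supp}Y_{B_j}$.
> 3. Round by Lemma 2.3 the vector that equals $1$ on $S_L$ and $1-e^{-\eta k/n}$ elsewhere.

**Theorem 4.2.** Algorithm 2 makes $O(n^{12}\chi)$ queries and has ratio at least
$$\frac{1-e^{2\eta-1}}{1+\eta+8\varepsilon k/b}.$$

This is a bound on queries only, since the algorithm enumerates all sets $B$. The matching lower bound is expressed through
$$\Lambda(x)=xk\log(1+xn/k).$$

**Theorem 4.3.** For every $\rho>0$, every algorithm with at most $Q$ queries has ratio at most
$$\frac kn+2\rho+2Q\,e^{-\Lambda(\rho\varepsilon)/2}.$$
This holds even when $f$ is a weighted coverage function.

Together, the two theorems give the characterization sought in [HS16].

**Proposition 4.4.**

(a) There is an absolute constant $C$ with the following property. Let $1\le k\le n$, $\varepsilon\in(0,1/2]$ and $Q\ge n^C$, and define $\varepsilon_Q$ by $\Lambda(\varepsilon_Q)=\log Q$. The best ratio achievable with $Q$ queries is, up to absolute constant factors,
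$$\min\Big\{1,\ \frac kn+\frac{\varepsilon_Q}{\varepsilon}\Big\}.$$

(b) For each $\alpha\in(0,1-1/e)$ there is $c>0$ such that, whenever $\varepsilon\le c$ and $k\le cn$, the number $Q^\star$ of queries needed for ratio $\alpha$ satisfies
$$c\,e^{c\Lambda(\varepsilon)}\le Q^\star\le n^{1/c}e^{\Lambda(\varepsilon)/c}.$$

In the setting of (b), polynomially many queries therefore suffice exactly when $\Lambda(\varepsilon)=O(\log n)$. This means $\varepsilon=O(1/k)$ for $k\le n^{1/2-\Omega(1)}$, and $\varepsilon=O(\sqrt{\log n/n})$ for $k\ge\sqrt{n\log n}$.

## 5 Non-Monotone Objectives

Now let $f$ be any nonnegative submodular function, and let all sets be feasible. With exact values the optimal ratio is $1/2$ [FMV11, BFNS15]. A uniformly random set achieves $1/4$ with no queries [FMV11].

Charging the error at each step of double greedy costs $O(\varepsilon n)$. We instead keep the iterates away from the boundary of the cube, so that (1) controls the whole gradient.

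> **Algorithm 3: Smoothed Double Greedy**
>
> 1. Set $\tau=(\varepsilon\sqrt n)^{2/3}$. If $\tau\ge1/10$, return a uniformly random set.
> 2. Set $T=\lceil n^2/\tau\rceil$, $\beta=(1-2\tau)/T$, $x=\tau\mathbf 1$ and $y=(1-\tau)\mathbf 1$.
> 3. Repeat $T$ times:
>    - Estimate each coordinate of $\nabla\bar F(x)$ and $-\nabla\bar F(y)$ by an average of $\lceil9n^2/\tau^2\rceil$ samples. Call the estimates $\tilde a$ and $\tilde b$.
>    - Let $r_i=\tilde a_i^+/(\tilde a_i^++\tilde b_i^+)$, where $t^+=\max\{t,0\}$ and $0/0=1$.
>    - Update $x\leftarrow x+\beta r$ and $y\leftarrow y-\beta(\mathbf 1-r)$.
> 4. Return a set containing each $i$ independently with probability $x_i$.

**Theorem 5.1.** Under Assumption 2.1, Algorithm 3 runs in time $\mathrm{poly}(n,1/\varepsilon)$ and has ratio at least $\frac12-5(\varepsilon\sqrt n)^{2/3}$.

**Proposition 5.2.** Let $n$ be even and $\ell=\log(2n(Q+1))$. Every algorithm with at most $Q$ queries has ratio at most $\frac14+\frac3\varepsilon\sqrt{\ell/n}+\frac1n$.

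## 6 Conclusion

Smoothing lets submodular maximization tolerate adversarial error up to order $n^{-1/2}$ for every matroid. Under a cardinality constraint, it yields the optimal trade-off between error, queries and approximation ratio.

Some finer questions remain. For polynomial budgets, Algorithm 1 and a random $k$-set together come within a factor $O(\log n)$ of Proposition 4.4(a). We remove this factor only with unbounded computation. We also do not know whether the exponent $2/3$ in Theorem 5.1 is optimal. Finally, our algorithms may query infeasible sets, as the model of [HS16] allows, and we have not determined the tolerance when only independent sets can be queried.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.1

For indices with $0<p_i<1$, the variables $\phi_i=(\mathbb 1\{i\in R\}-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal, and $\mathbb E[g(R)\phi_i]=\sqrt{p_i(1-p_i)}\,\partial_i\bar g(p)$. Bessel's inequality gives (1).

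Now let $R\sim\mathcal R(zu)$, so that $p_i=1-e^{-zu_i}$. The marginal $M_i=f(R\cup i)-f(R\setminus i)$ lies in $[0,m]$ and is independent of $\mathbb 1\{i\in R\}$. The Efron–Stein inequality and submodularity give
$$\operatorname{Var}f(R)\le\sum_ip_i(1-p_i)\,\mathbb EM_i^2\le m\,\mathbb E\sum_{i\in R}M_i\le m\,\mathbb Ef(R).$$
By monotonicity, $\mathbb Ef(R)\le\hat f(u)$. Hence $\mathbb E\Delta(R)^2\le\varepsilon^2\,\mathbb Ef(R)^2\le\sigma^2$.

Since $zu_i\le e^{zu_i}-1=p_i/(1-p_i)$, inequality (1) yields
$$\sum_izu_i\,(\partial_i\hat\Delta(zu))^2\le\sum_ip_i(1-p_i)(\partial_i\bar\Delta(p))^2\le\sigma^2.$$
Finally, $|\partial_i\hat\Delta(zu)|\le\varepsilon\,\mathbb E[f(R\cup i)+f(R)]\le2\sigma$. ∎

### A.2 Proof of Lemma 3.2

Drop the index $t$, and put $w=\mathbf 1_O-x$ and $\sigma=\varepsilon(\hat f(u)+m)$. The conditional mean of $g$ is $\Gamma+v+(\lambda/u_i)_i$, where
$$\Gamma=\int_0^1e^{z-1}\nabla\hat f(zu)\,dz,\qquad v=\int_0^1e^{z-1}\nabla\hat\Delta(zu)\,dz,\qquad\lambda=\lambda_0(\hat F(u)+\tilde m).$$

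We first bound the term without error. Let $\varphi(z)=\hat f(zu)$. For $R\sim\mathcal R(zu)$, submodularity and monotonicity give
$$\langle\nabla\hat f(zu),\mathbf 1_O\rangle\ge\mathbb E[f(R\cup O)-f(R)]\ge\mathrm{OPT}-\varphi(z).$$
Also $\langle\nabla\hat f(zu),x\rangle\le\langle\nabla\hat f(zu),u\rangle=\varphi'(z)$. Since $\int_0^1e^{z-1}(\varphi+\varphi')\,dz=\varphi(1)-\varphi(0)/e\le\hat f(u)$, we obtain
$$\langle\Gamma,w\rangle\ge(1-1/e)\,\mathrm{OPT}-\hat f(u).$$
It remains to show that the other two terms contribute at least $-8\sigma\kappa$.

**Case 1**: $k\le\sqrt n$. Here $\lambda=0$ and $\|w\|_1\le2k$. By (2), $|\langle v,w\rangle|\le4\sigma k$.

**Case 2**: $k>\sqrt n$. Assumption 2.1 gives $\sigma/\sqrt n\le\lambda\le3\sigma/\sqrt n$. By (2) and Minkowski's inequality,
$$\Big(\sum_iu_iv_i^2\Big)^{1/2}\le\sigma\int_0^1z^{-1/2}\,dz=2\sigma.$$
Let $A=\sum_{i\in O}1/u_i$. Since $\sum_ix_i^2/u_i\le n$, the Cauchy–Schwarz inequality gives
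$$\langle v,w\rangle\ge-2\sigma\sqrt A-2\sigma\sqrt n.$$
The barrier contributes $\lambda\sum_iw_i/u_i\ge\lambda(A-n)$. Moreover, $2\sigma\sqrt A\le2\lambda\sqrt{nA}\le\lambda(A+n)$. The terms in $A$ cancel, and the total is at least $-2\lambda n-2\sigma\sqrt n\ge-8\sigma\sqrt n$. ∎

### A.3 Proof of Theorem 3.3

We have $\lambda_0\le1$, $u_{t,i}\ge\varepsilon/n$ and $0\le F\le3n\tilde m$. Hence $|g_{t,i}|\le7n^2\tilde m/\varepsilon$ and $\|g_t\|_2\le G$. Projection does not increase the distance to $\mathbf 1_O\in P$, so
$$\|x_{t+1}-\mathbf 1_O\|_2^2\le\|x_t-\mathbf 1_O\|_2^2-2\gamma\langle g_t,\mathbf 1_O-x_t\rangle+\gamma^2G^2.$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\langle g_t,\mathbf 1_O-x_t\rangle\le G\sqrt{n/T}\le\varepsilon m.$$

Let $h=\frac1T\sum_t\mathbb E\hat f(x_t)$. Since $\partial_i\hat f\le m$, we have $\hat f(u_t)\le\hat f(x_t)+\varepsilon m$. Taking expectations and applying Lemma 3.2,
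$$(1-1/e)\,\mathrm{OPT}\le(1+8\varepsilon\kappa)(h+\varepsilon m)+8\varepsilon\kappa m+\varepsilon m\le(1+22\varepsilon\kappa)\max\{h,m\}.$$
The last step uses $\varepsilon\le1/2$ and $\kappa\ge1$.

By monotonicity $\bar f(x)\ge\hat f(x)$, so Lemma 2.3 gives $\mathbb Ef(S)\ge h$. The returned set has true value at least $\max\{f(S),m\}/(1+4\varepsilon)$. The theorem follows from $(1+22\varepsilon\kappa)(1+4\varepsilon)\le1+70\varepsilon\kappa$. ∎

### A.4 Proof of Proposition 3.4

Set $s_0=2\log(2/\varepsilon)$, $r=2s_0k/n+3\ell/k$ and $\theta=\frac12\sqrt{\min\{1,\varepsilon/\nu\}}$. The last two terms of the claimed bound sum to $3r$, so we may assume $r\le1/2$. Define
$$q(a)=\begin{cases}e^{-a},&0\le a\le r,\\ e^{-r}(1+r-a),&r<a\le1,\end{cases}\qquad w(t)=e^{-t}\cosh(\theta t)\quad(t\ge0).$$
Both functions are positive, decreasing and convex. They satisfy $q(a)\le e^{-a}$ and $w(t)\le e^{-t/2}$.

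Let $H$ be a uniformly random $k$-set. For $S\subseteq N$, write $s=|S|/k$, $a=|S\cap H|/k$ and $\bar a=\mathbb Ea=sk/n$. Put
$$f_H(S)=1-q(a)\,w(s-a),\qquad f_0(S)=1-e^{-s}\cosh(\theta(s-\bar a)).$$
The marginals of $f_H$ are nonnegative, and they are nonincreasing in both $|S\cap H|$ and $|S\setminus H|$. So $f_H$ is monotone submodular. Both $f_H(S)$ and $f_0(S)$ lie in $[1-e^{-s/2},1]$.

If $s\ge s_0$, it follows that $|f_H(S)-f_0(S)|\le\varepsilon/2\le\varepsilon f_H(S)$.

Suppose $s<s_0$. By Lemma D.2, with probability at least $1-2e^{-\ell}$,
$$|a-\bar a|\le2\sqrt{s\ell/n}+2\ell/k\le2(1+s/4)\nu.$$
Since $2\sqrt{s\ell/n}\le\bar a+\ell/k$, this event also gives $a\le2\bar a+3\ell/k\le r$. Hence $f_H(S)=1-e^{-s}\cosh(\theta(s-a))$. Using $\sinh t\le te^t$ and $e^{s/2}-1\ge\frac s2(1+\frac s4)$,
$$|f_H(S)-f_0(S)|\le\theta^2s\,e^{-s/2}|a-\bar a|\le4\theta^2\nu\,(1-e^{-s/2})\le\varepsilon f_H(S).$$
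Thus Lemma D.1 applies with $\delta=2e^{-\ell}$.

By monotonicity we may assume that the output has size $k$, so $s=1<s_0$. With probability at least $1-(Q+1)\delta=1-1/n$, it also satisfies $a\le r\le1/2$. Its value is then at most
$$1-\frac{\cosh(\theta/2)}e\le1-\frac1e-\frac{\theta^2}{8e}.$$
Since $\mathrm{OPT}\ge f_H(H)\ge1-r$, the ratio is at most $1-1/e-\theta^2/(8e)+2r+1/n$. The claim follows from $1/n\le r$ and $32e<90$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

Under both laws, the coordinates outside $B$ have the same distribution and are independent of those inside $B$. Given their total, the coordinates inside $B$ are uniform multinomial. That total is $X\sim\mathrm{Poisson}(\mu)$ under the law of $Z$, and $X+b$ under the other law. The density at total $j$ is therefore $\Pr[X=j-b]/\Pr[X=j]=(j)_b/\mu^b$.

Changing measure, and then using Vandermonde's identity and $\mathbb E(X)_j=\mu^j$,
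$$\mathbb EW_B^2=\frac{\mathbb E(X+b)_b}{\mu^b}=\sum_{j=0}^b\binom bj\frac{(b)_j}{\mu^j}\le\Big(1+\frac b\mu\Big)^b=\chi.\qquad∎$$

### B.2 Proof of Theorem 4.2

Since $\eta\ge1/n$, the number of queries is $n+LJK=O(n^{12}\chi)$.

We may take $|O|=k$. Define
$$h(S)=\mathbb Ef(S\cup\operatorname{supp}Z),\qquad V(S,B)=\mathbb E\,h(S\cup\operatorname{supp}Y_B).$$
The function $h$ is monotone submodular, and $h(O)\ge\mathrm{OPT}$. So a uniform element $i\in O$ satisfies $\mathrm{OPT}-\mathbb Eh(S\cup i)\le(1-1/k)(\mathrm{OPT}-h(S))$ for every $S$. Iterating $b$ times,
$$\mathrm{OPT}-V(S,O)\le(1-\pi)(\mathrm{OPT}-h(S)),\qquad\text{where }\pi=1-(1-1/k)^b\ge\frac b{2k}.\tag{3}$$

Condition on $S_j$. By Lemma 4.1, the variable $W_B(Z)F(S_j\cup\operatorname{supp}Z)$ has mean within a factor $1\pm\varepsilon$ of $V(S_j,B)$. Its second moment is at most $9n^2\tilde m^2\chi$.

By Chebyshev's inequality, a group average misses this mean by more than $\xi$ with probability at most $1/4$. The median then misses it with probability at most $e^{-J/8}$. So all scores are $\xi$-accurate except with probability at most $1/(60n^5)$. When they are accurate,
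$$(1+4\varepsilon)V(S_j,B_j)\ge V(S_j,O)-4\xi.$$
Since $0\le V\le nm$, the exceptional event costs at most $m/(60n^4)\le\xi$ in expectation.

Let $h_j=\mathbb Eh(S_j)$, which is nondecreasing in $j$. Combining the last display with (3),
$$\mathrm{OPT}-h_{j+1}\le(1-\pi)(\mathrm{OPT}-h_j)+4\varepsilon h_L+5\xi.$$
Unrolling this recurrence and using $Lb\ge(1-2\eta)k$ gives
$$\mathrm{OPT}-h_L\le e^{2\eta-1}\,\mathrm{OPT}+\frac{8\varepsilon k}b\,h_L+10n\xi.$$
Now $h_L\ge h_0\ge(1-e^{-\eta k/n})m\ge\eta m/(2n)$, so $10n\xi\le\eta h_L$. Rearranging gives the claimed bound for $h_L/\mathrm{OPT}$.

The vector rounded in step 3 has coordinate sum at most $Lb+\eta k\le k$, and its value under $\bar f$ is $h(S_L)$. Lemma 2.3 completes the proof. ∎

### B.3 Proof of Theorem 4.3

Let $H$ be a uniformly random $k$-set. Set $f_H(\emptyset)=f_0(\emptyset)=0$, and for $S\ne\emptyset$ let
$$f_H(S)=|S\cap H|+\rho(k+|S|),\qquad f_0(S)=\frac{k|S|}n+\rho(k+|S|).$$
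The function $f_H$ is a weighted coverage function. Each element covers one common point of weight $\rho k$, and one private point of weight $\rho+\mathbb 1\{i\in H\}$.

Fix $S\neq\emptyset$, and apply Lemma D.2 with $M=k|S|/n$ and $d=\varepsilon\rho(k+|S|)\le\varepsilon f_H(S)$. Since $d\ge\varepsilon\rho k$ and $d/M\ge\varepsilon\rho n/k$, the hypothesis of Lemma D.1 holds with $\delta=2e^{-\Lambda(\rho\varepsilon)/2}$.

A feasible set chosen independently of $H$ has expected value at most $k^2/n+2\rho k$, whereas $\mathrm{OPT}\ge k$. The ratio is therefore at most $k/n+2\rho+Q\delta$. ∎

### B.4 Proof of Proposition 4.4

We use the bounds $t\Lambda(x)\le\Lambda(tx)\le t^2\Lambda(x)$ for $t\ge1$.

**Part (a)**: Theorem 4.3 with $\rho=6\varepsilon_Q/\varepsilon$ bounds the ratio by
$$\frac kn+\frac{12\varepsilon_Q}\varepsilon+\frac2{Q^2}\le\frac{2k}n+\frac{12\varepsilon_Q}\varepsilon.$$

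For the other direction, the expected marginals along a random permutation are nonincreasing. So a uniformly random $k$-set has expected value at least $(k/n)f(N)\ge(k/n)\mathrm{OPT}$. It remains to achieve $\Omega(\min\{1,\varepsilon_Q/\varepsilon\})$.

If $k\le3$, the best singleton under $F$ has ratio at least $1/9$. Otherwise, run Algorithm 2 with
$$\eta=\tfrac14,\qquad\theta=\tfrac18\min\{\varepsilon_Q,1\},\qquad b=\max\{1,\lfloor\theta k\rfloor\}\in[\theta k/2,\ k/4].$$
If $b=1$, then $\chi\le1+n$. If $b>1$, then $\log\chi\le\Lambda(\varepsilon_Q)/8=(\log Q)/8$. In both cases the budget $Q\ge n^C$ suffices when $C$ is large enough. The ratio is at least
$$\frac{1-e^{-1/2}}{5/4+16\varepsilon/\theta}=\Omega(\min\{1,\varepsilon_Q/\varepsilon\}).$$

**Part (b)**: Suppose $k/n\le\alpha/4$. Theorem 4.3 with $\rho=\alpha/8$ gives $Q^\star\ge\frac\alpha4\exp(\alpha^2\Lambda(\varepsilon)/128)$.

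For the upper bound, choose $\eta\le1/4$ with $(1-e^{2\eta-1})/(1+2\eta)\ge\alpha$, and suppose $\varepsilon\le\eta^2/16$. If $k<2/\eta$, querying all $k$-sets takes at most $n^{2/\eta}$ queries and achieves ratio $(1-\varepsilon)/(1+\varepsilon)\ge\alpha$.

Otherwise, take $b=\lceil8\varepsilon k/\eta\rceil\le\eta k$, so that Theorem 4.2 gives ratio $\alpha$. If $b=1$, then $\chi\le1+n$. If $b>1$, then $b\le16\varepsilon k/\eta$, and hence $\log\chi\le256\eta^{-3}\Lambda(\varepsilon)$. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.1

Assume $\tau<1/10$, since the claim is otherwise vacuous. Throughout the run $\tau\mathbf 1\le x\le y\le(1-\tau)\mathbf 1$, and at the end $x=y$.

In a given iteration, let $a=\nabla\bar f(x)$, $b=-\nabla\bar f(y)$ and $\xi_i=|\tilde a_i-a_i|+|\tilde b_i-b_i|$. Because all sets are feasible, $|\Delta|\le\varepsilon\,\mathrm{OPT}$. On $[\tau,1-\tau]^n$, inequality (1) and Cauchy–Schwarz give
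$$\|\nabla\bar\Delta\|_1\le\varepsilon\sqrt{2n/\tau}\;\mathrm{OPT}=\sqrt2\,\tau\,\mathrm{OPT}.$$
Each sampled difference has absolute value at most $\frac32\mathrm{OPT}$. So each of the $2n$ estimates has expected sampling error at most $\tau\,\mathrm{OPT}/(2n)$. Altogether,
$$\mathbb E\sum_i\xi_i\le4\tau\,\mathrm{OPT}.\tag{4}$$

We claim that for every $i$,
$$r_ia_i+(1-r_i)b_i\ge2\max\{r_ib_i,\ (1-r_i)a_i\}-3\xi_i.\tag{5}$$
Put $A=\tilde a_i^+$ and $B=\tilde b_i^+$.

- Suppose $A+B>0$. With the estimates in place of $a_i,b_i$, the left side equals $(A^2+B^2)/(A+B)$, and the maximum is at most $AB/(A+B)$. Passing to the true values costs at most $3\xi_i$.
- Suppose $A=B=0$. Then $a_i,b_i\le\xi_i$. Submodularity gives $a_i+b_i\ge0$, so both lie in $[-\xi_i,\xi_i]$, and (5) follows.

Let $o$ be the vector that equals $y$ on $O$ and $x$ elsewhere, and consider the potential
$$\Psi=\bar f(x)+\bar f(y)+2\bar f(o).$$
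Since $x\le o\le y$, submodularity gives $-b_i\le\partial_i\bar f(o)\le a_i$. Coordinate $o_i$ moves by $\beta r_i$ if $i\notin O$, and by $-\beta(1-r_i)$ if $i\in O$. By (5), the first-order change of $\Psi$ in one iteration is at least $-3\beta\sum_i\xi_i$.

The second derivatives of $\bar f$ are bounded in absolute value by $2\,\mathrm{OPT}$. So the Taylor remainders total at most $4n^2\beta^2\,\mathrm{OPT}$ per iteration. By (4), the expected decrease of $\Psi$ over the whole run is at most $(12\tau+4\tau)\,\mathrm{OPT}$.

For the initial value we use [FMV11, Lemma 2.3]. It implies that if $f$ is nonnegative and submodular, and elements of $O$ and $N\setminus O$ are included independently with probabilities $p$ and $q$ respectively, then the expected value is at least $p(1-q)f(O)$. So initially $\Psi\ge2(1-\tau)^2\,\mathrm{OPT}\ge(2-4\tau)\,\mathrm{OPT}$.

At the end $\Psi=4\bar f(x)$, and therefore $\mathbb E\bar f(x)\ge(\frac12-5\tau)\,\mathrm{OPT}$. ∎

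### C.2 Proof of Proposition 5.2

Let $H$ be a uniformly random set of size $n/2$. Put $t=\sqrt{\ell/n}$ and $\rho=3t/(2\varepsilon)$, and define
$$f_H(S)=\rho+\frac4{n^2}\,|S\cap H|\cdot|N\setminus(H\cup S)|.$$
This is a constant plus a directed cut function, so it is submodular, and $\mathrm{OPT}\ge1$.

With $s=|S|/n$ and $d=2|S\cap H|/n-s\in[-\frac12,\frac12]$, we have
$$f_H(S)=\rho+s(1-s)+d+d^2.$$
Let $f_0(S)=\rho+s(1-s)$. Hoeffding's inequality for sampling without replacement [Hoe63] gives $\Pr[|d|>t]\le2e^{-nt^2}=2e^{-\ell}$. When $|d|\le t$,
$$|f_H(S)-f_0(S)|\le3t/2=\varepsilon\rho\le\varepsilon f_H(S).$$

By Lemma D.1, the output satisfies $|d|\le t$ with probability at least $1-2(Q+1)e^{-\ell}=1-1/n$. Its value is then at most $\frac14+2\rho=\frac14+3t/\varepsilon$. ∎

## D Tools for the Lower Bounds

**Lemma D.1.** Let $f_H$ be a random nonnegative set function and $f_0$ a fixed one. Suppose that $\Pr_H[\,|f_0(S)-f_H(S)|>\varepsilon f_H(S)\,]\le\delta$ for every $S$. Then there are oracles $F_H$ satisfying Assumption 2.1 with the following property. The output of any algorithm with at most $Q$ queries equals, with probability at least $1-Q\delta$, a random feasible set that is independent of $H$.

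*Proof.* Let $F_H(S)=f_0(S)$ whenever this answer is allowed by Assumption 2.1, and let $F_H(S)=f_H(S)$ otherwise. Fix the algorithm's random seed and run it against $f_0$. The queries and the output of this run do not depend on $H$. By a union bound, $F_H$ agrees with $f_0$ on all these queries with probability at least $1-Q\delta$. In that case the two runs coincide. ∎

In each application we bound the ratio on average over $H$, so the same bound holds for some fixed $H$.

**Lemma D.2.** Let $H$ be a uniformly random $k$-set, $S\ne\emptyset$ a fixed set, $X=|S\cap H|$ and $M=\mathbb EX$. For every $d>0$,
$$\Pr[\,|X-M|\ge d\,]\le2\exp\Big(-\frac d2\log\Big(1+\frac dM\Big)\Big).$$
In particular, $|X-M|\le2\sqrt{M\ell}+2\ell$ with probability at least $1-2e^{-\ell}$.

*Proof.* By [Hoe63, Theorem 4], the moment generating function of $X$ is at most that of the corresponding binomial variable. So the Chernoff bounds apply. With $x=d/M$, the upper tail is at most $\exp(-M((1+x)\log(1+x)-x))$, and the lower tail is at most $\exp(-Mx^2/2)$.

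The first claim follows from $\frac{2x}{2+x}\le\log(1+x)\le x$. The left inequality also gives $\frac d2\log(1+d/M)\ge d^2/(2M+d)$, which is at least $\ell$ for $d=2\sqrt{M\ell}+2\ell$. ∎
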